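# Hankel Rank, Invertibility and the Hidden Size of Neural Controlled Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural controlled differential equations (Neural CDEs) are universal approximators if their hidden size may grow with the accuracy. We study which targets can be approximated at a fixed hidden size, and how large that size must be.

Consider a continuous real functional of 1-Lipschitz paths with $v$ channels, which is piecewise smooth or definable (for example semialgebraic) on piecewise linear inputs. We prove that it is a uniform limit of Neural CDEs of bounded hidden size if and only if its nonlinear Hankel rank $r$ is finite. The least hidden size then lies between $r$ and $2r+2v+3$, and the factor two cannot be lowered.

We then show that invertibility of the flow can by itself double the state. To approximate every recurrent network with $q$ units and continuous cells, from linearly interpolated data, hidden size $2q+v+1$ suffices. Hidden size $2q+v$ is necessary when $v\ge 2q-1$. For every $v$, including $v=1$, hidden size $2q+v-3$ is necessary when $q=2^j+1\ge 9$. The last bound uses Mahowald's $\eta_j$ family in the stable homotopy groups of spheres.

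## 1 Introduction

A recurrent model summarises the past in a hidden state. The dimension of this state is the memory that the model carries from one observation to the next. For linear systems, the dimension that a target requires is the rank of its Hankel matrix [5].

### 1.1 Neural controlled differential equations

Kidger, Morrill, Foster and Lyons [1] proposed the Neural CDE as a continuous-time counterpart of the recurrent neural network (RNN). Each of their two theorems leaves a question about the hidden state.

Their universal approximation theorem stores a truncated signature in the state, so the hidden size grows without bound as the error decreases. Their experiments need small hidden sizes, because the parameter count of the vector field grows quickly with the state. Which targets can be reached without enlarging the state?

Their comparison theorem writes any equation $\mathrm dy=h(y,X)\,\mathrm dt$, with $q$ states and $v$ input channels, as a CDE with $q+v+1$ states. It does not cover RNNs or ODE-RNNs [2], whose states jump at each observation. Removing the jumps is what allows a CDE to be solved backwards during training. However, a jump can merge two states and a flow cannot. How much does this cost?

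### 1.2 Contributions

We characterise the targets that Neural CDEs approximate uniformly at bounded hidden size, among those satisfying a piecewise regularity condition. They are the targets of finite Hankel rank. The rank determines the least hidden size up to a factor two and an additive $2v+3$, and this factor is sharp.

We show that replacing the jumps of an RNN by a flow can double the state. We find the worst-case hidden size to within one channel when $v\ge2q-1$ or $q\in\{2,4,8\}$. We find it to within four channels when $q=2^j+1\ge9$. Corresponding bounds hold for every invertible recurrent architecture.

## 2 Background

We write $|\cdot|$ for the maximum norm. Let $K$ be the set of paths $X\colon[0,1]\to\mathbb R^v$ with $X_0=0$ and $|X_t-X_s|\le|t-s|$. It is compact in the uniform norm.

A *Neural CDE of hidden size $w$* is a map $X\mapsto\ell(z_1)$, where

$$z_t=z_0+\int_0^t f(z_s)\,\mathrm d(X_s,s).\tag{1}$$

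Here $z_0\in\mathbb R^w$, the map $\ell\colon\mathbb R^w\to\mathbb R$ is linear, and $f\colon\mathbb R^w\to\mathbb R^{w\times(v+1)}$ is a feedforward ReLU network.

Our lower bounds hold for every globally Lipschitz $f$ and every function $\ell$. They use only two standard facts [3, Chapter 3].

- The state $z_t$ depends continuously on $X\in K$.
- If two paths have the same increments on $[s,t]$, then their states agree at time $t$ if and only if they agree at time $s$.

For continuous $F\colon K\to\mathbb R$, let $w(F)$ be the least $w$ such that $F$ is a uniform limit of Neural CDEs of hidden size $w$. We set $w(F)=\infty$ if there is no such $w$.

## 3 Results

### 3.1 Hankel rank

Cut a piecewise linear path into a past $a$ and a future $c$, each given by its increments. Every future defines a function $F(\cdot,c)$ of the past. The *Hankel rank* $r(F)$ is the largest number of these functions whose gradients are linearly independent at a common past.

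We call $F$ *regular* if it is piecewise smooth or definable on each uniform grid. This allows maxima, thresholds and ReLUs. Appendix A gives the precise definitions.

**Theorem (Informal).** *For every continuous regular $F\colon K\to\mathbb R$,*

$$r(F)\le w(F)\le 2r(F)+2v+3.$$

*For every $r\ge2$, some regular target of rank at most $r$ has $w(F)\ge 2r-2$.*

See Theorem A.3 and Proposition A.7. The upper bound encodes the relevant part of the past so that any one coordinate of the code may be erased. This remains possible when the code has been only partly updated. The CDE can therefore rewrite its state in place, one coordinate at a time.

### 3.2 Comparison to recurrent networks

Let $W(q,v)$ be the least hidden size at which Neural CDEs, driven by linear interpolation, approximate every RNN with $q$ units and $v$ input channels. The cells of the RNN may be any continuous maps and may depend on time. Let $I(q,v)$ be the same quantity for recurrences whose updates are continuous, and injective in the state.

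**Theorem (Informal).** *We always have $I(q,v)\le 2q$ and $W(q,v)\le 2q+v+1$. The following lower bounds hold.*

| Condition | $I(q,v)\ge$ | $W(q,v)\ge$ |
|---|---|---|
| $v\ge2q-1$ | $2q$ | $2q+v$ |
| $q\in\{2,4,8\}$, any $v$ | $2q$ | $2q+v$ |
| $q=2^j+1\ge9$, any $v$ | $2q-3$ | $2q+v-3$ |
| $q\ge9$, any $v$ | $3q/2-2$ | $3q/2+v-2$ |

*Each is witnessed by an RNN with ReLU network cells and outputs in $[0,1]$. On this RNN, every smaller model has worst-case error at least $1/2$.*

A smaller model is thus no better in the worst case than the constant $1/2$. The formal statement is Theorem B.2.

An invertible model must separate two kinds of pairs of histories: those that the RNN distinguishes now, and those that it once distinguished and has since merged under a common input. Each requirement alone can be met in $q$ dimensions. We arrange the two kinds of pairs into a topological join, on which the requirements add.

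## 4 Examples

We take $v=1$ throughout this section.

**Running extrema.** The running maximum $\max_tX_t$ is piecewise linear on every grid. It depends on the past only through the current value and the maximum so far, so its rank is at most two. The same bound holds for the maximum drawdown $\max_{s\le t}(X_s-X_t)$, using the current and worst drawdowns. Nine hidden channels therefore give arbitrary accuracy on either target, however densely the path is sampled.

**Lagged correlation.** Let $F(X)=\int_0^{1/2}X_tX_{t+1/2}\,\mathrm dt$, and cut a grid of $2k$ steps at its midpoint. Then $F(a,c)-F(a,0)$ is the $L^2$ inner product of the past and future paths, which is a bilinear form of rank $k$. Hence $r(F)=\infty$. No fixed hidden size approximates this quadratic functional arbitrarily well, however large the network $f$ is.

**Input-dependent linear updates.** For $v\ge2q-1$, the step responsible for the doubling is $y\mapsto y+T(x)y$, where $T(x)$ is a Toeplitz matrix whose entries are the input channels. So the obstruction already arises from an update that is linear in the state.

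## 5 Related work

Identifying pasts that no future can distinguish is Nerode's construction [4]. Grigoryeva and Ortega [8] apply it to recurrent networks. Our rank is a discrete form of the rank used by Jakubczyk [6]; see also Fliess's Lie rank [7]. Those theories give exact realisations on manifolds, under analyticity or under smoothness with a reversibility assumption. Whitney's embedding theorem then supplies a factor two. Theorem A.3 concerns uniform limits, and allows singular state spaces with updates that are neither smooth nor invertible.

For Neural CDEs, Bleistein and Guilloux [9] bound the approximation error when the target is itself a CDE. Berndt et al. [10] give width lower bounds for diagonal selective state space models. Our lower bounds place no structural restriction on the vector field.

Obtaining invertibility from two coupled copies of the state is a standard device [11, 12, 13, 14], and the bound $I(q,v)\le2q$ is an instance of it. MacKay et al. [12] observe that reversible RNNs have difficulty forgetting. Our contribution is the lower bound. It contrasts with digital computation, where reversibility costs little in space [15].

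Register constructions are used for narrow feedforward networks in [16, 17]. Hwang [18] relates their minimal width to approximation by embeddings, and Chu and Weinkove [19] relate it to immersions of projective spaces. These works concern a single map with an affine output layer. In our setting the model may encode the state of the RNN in any way, and only a scalar is read out.

The topology that we use comes from the study of approximability by embeddings. The join of a double point set with a sphere, and its analysis by the Pontryagin–Thom construction, appear in Akhmetiev and Melikhov [20]. The maps that we use for $q=2,4,8$ are a known example, recalled in [21]. The new steps are to force this obstruction on an arbitrary invertible recurrence, and to realise Mahowald's classes by self-maps of $\mathbb R^q$.

## 6 Discussion

### 6.1 Considerations

**Two factors of two.** Placing a singular state space in Euclidean space can double the dimension, as in Proposition A.7. Making an update invertible can also double it. Performing these steps in turn would give about $4r$ channels. Theorem A.3 shows that one doubling pays for both.

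**Interpolation.** Both $F$ and the output of (1) are continuous on $K$. So $w(F)$ is unchanged if $K$ is replaced by a dense subset, such as the natural cubic splines in $K$ over all sampling grids.

### 6.2 Limitations

**Size and conditioning.** We do not bound the size of the network $f$. Our vector fields contract strongly, so their backward solves are ill-conditioned.

**Scope.** All errors are uniform errors in a terminal scalar output. Without regularity, the upper and lower bounds of Theorem A.3 use different invariants. The lower bounds on $W(q,v)$ concern linear interpolation and general RNN cells. We make no claim that a particular cell, such as a GRU, attains them.

### 6.3 Future work

**Few input channels.** For fixed $v$ and general $q$, our bounds on $I(q,v)$ leave a gap between about $3q/2$ and $2q$.

**Rates.** For targets of infinite rank, one would like nonlinear Hankel singular values that describe the best error at each hidden size.

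## 7 Conclusion

For regular targets, Hankel rank decides whether Neural CDEs of bounded hidden size suffice. It also fixes that size up to a sharp factor two and an additive term linear in $v$. Compared with general RNNs, invertibility can cost a full doubling of the state. Up to an additive constant, this happens for infinitely many $q$ even with one input channel.

---

# Supplementary material

Appendix A proves the characterisation by Hankel rank. Appendix B reduces the comparison with RNNs to the existence of certain maps, which we call folds. Appendix C constructs the folds and completes the comparison.

## A Hankel rank and hidden size

Let $F\colon K\to\mathbb R$ be continuous. For $n\ge1$ put $U=[-1/n,1/n]^v$. Let $F_n\colon U^n\to\mathbb R$ be the value of $F$ on the piecewise linear path with the given increments on the grid $\{k/n\}$. For $0\le k\le n$ write $F_n(a,c)$, with $a\in U^k$ and $c\in U^{n-k}$.

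**Definition A.1.** The *Hankel rank* $r(F)$ is the supremum of those $r$ for which there exist $n$, $k$ and $c_1,\dots,c_r$ such that $a\mapsto(F_n(a,c_i))_{i\le r}$ is $C^1$, with Jacobian of rank $r$, on a nonempty open set.

The *Hankel dimension* $d(F)$ is the supremum of the covering dimensions of the compact sets

$$N_{n,k}=\{F_n(a,\cdot):a\in U^k\}\subset C(U^{n-k}).$$

**Definition A.2.** The functional $F$ is *regular* if each $F_n$ satisfies one of the following.

1. There are finitely many $C^\infty$ functions on $\mathbb R^{nv}$ such that, at every point, $F_n$ agrees with one of them.
2. $F_n$ is definable in an o-minimal expansion of the real field.

**Theorem A.3.** *Every continuous $F\colon K\to\mathbb R$ satisfies*

$$r(F)\le w(F)\le2d(F)+2v+3.$$

*If $F$ is regular then $d(F)=r(F)$. In that case $w(F)$ is finite if and only if $r(F)$ is finite.*

We need three lemmas. The first gives a class of computations that a CDE can carry out.

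A *program* has registers $z^1,\dots,z^m$, initially in $[-1,1]$, of which the first $v$ are input registers. It runs for $n$ rounds. Round $k$ adds $u_k\in U$ to the input registers, and then performs a fixed finite list of *overwrites*

$$z^i\leftarrow\varphi(z^{-i}).$$

Here $z^{-i}$ omits the $i$-th register, and $\varphi\colon\mathbb R^{m-1}\to[-1,1]$ is continuous. The output is a linear function of the final registers.

**Lemma A.4.** *Run a program with $m$ registers on $u_k=X_{k/n}-X_{(k-1)/n}$. Its output is a uniform limit on $K$ of Neural CDEs of hidden size $m+1$.*

*Proof.* The registers stay in $[-2,2]$. By uniform approximation we may therefore assume that every $\varphi$ is $\Lambda$-Lipschitz, for some $\Lambda$.

For small $\tau$, give the overwrites of round $k$ consecutive time windows of length $\tau$, in order, with the last ending at $k/n$. On each window choose a Lipschitz function $\gamma\ge0$ that vanishes at the endpoints and has integral $1/\tau$.

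Let the input registers be driven by $\mathrm dX$ at all times. During the window for $(i,\varphi)$, add to $\mathrm dz^i$ the drift

$$\gamma(t)\bigl(\varphi(z^{-i})-z^i\bigr)\,\mathrm dt.$$

This drift points inwards when $|z^i|\ge1$, so $|z_t|\le1+t$.

During this window the other registers move by at most $\tau$. Variation of constants gives

$$\bigl|z^i_{\rm end}-\varphi(z^{-i}_{\rm start})\bigr|\le3e^{-1/\tau}+\Lambda\tau+\tau.$$

Between time $(k-1)/n$ and the first window of round $k$, the input registers gain $u_k+O(\tau)$. Thus each operation of the program is performed with error $O(\tau)$. There are finitely many operations, all Lipschitz, so the final error is $O(\tau)$ uniformly on $K$.

Fix $\tau$ and add a coordinate equal to $t$. The equation now has the form (1), with a vector field that is Lipschitz on $[-3,3]^{m+1}$. Approximate it uniformly on this cube by ReLU networks. By Grönwall's inequality the solutions converge uniformly on $K$. ∎

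The second lemma replaces the sets $N_{n,k}$ by polyhedra.

**Lemma A.5.** *Let $d(F)\le d<\infty$, and fix $n$ and $\varepsilon>0$. There are compact polyhedra $P_0=\{p_0\},P_1,\dots,P_n$ of dimension at most $d$, piecewise linear maps $g_k\colon P_{k-1}\times U\to P_k$, and a continuous $\beta_n\colon P_n\to\mathbb R$, such that the recursion $p_k=g_k(p_{k-1},u_k)$ satisfies*

$$|\beta_n(p_n)-F_n(u_1,\dots,u_n)|\le3\varepsilon.$$

*Proof.* Write $N_k=N_{n,k}$ and $B_k=C(U^{n-k})$, so that $B_n=\mathbb R$. Define $S\colon B_{k-1}\times U\to B_k$ by $S(\phi,u)=\phi(u,\cdot)$. This map is continuous, is 1-Lipschitz in $\phi$, and sends $N_{k-1}\times U$ into $N_k$.

Given $\delta_k>0$, cover $N_k$ by finitely many nonempty relatively open sets of diameter less than $\delta_k$, with multiplicity at most $d+1$. Let $P_k$ be the nerve of this cover. Let $\alpha_k\colon N_k\to P_k$ be given by a partition of unity. Let $\beta_k\colon P_k\to B_k$ be affine on simplices and send each vertex to a point of the corresponding set.

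Every point of $\beta_k(P_k)$ is then at distance less than $\delta_k$ from $N_k$, and

$$\|\beta_k\alpha_k(\phi)-\phi\|<\delta_k\tag{2}$$

on $N_k$. Compact polyhedra are absolute neighbourhood retracts. So $\alpha_k$ extends to a neighbourhood $V_k$ of $N_k$ in $B_k$, on which (2) still holds.

Make these choices backwards from $\delta_n=\varepsilon$. At each stage take $\delta_{k-1}\le\delta_k/2$ so small that $V_k$ contains the $\delta_{k-1}$-neighbourhood of $N_k$. For $k=0$ take a single point, with $\beta_0(p_0)=F_n$. Then

$$g_k(p,u)=\alpha_k\bigl(S(\beta_{k-1}(p),u)\bigr)$$

is well defined. By (2) and induction,

$$\|\beta_k(p_k)-F_n(u_1,\dots,u_k,\cdot)\|\le\delta_1+\dots+\delta_k\le2\varepsilon.$$

Finally, replace the $g_k$ by sufficiently close piecewise linear maps. By uniform continuity this adds at most $\varepsilon$ to the final error. ∎

The third lemma provides a code that can be rewritten in place.

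**Lemma A.6.** *Embed the polyhedra of Lemma A.5 piecewise linearly in a Euclidean space, and put $L=2d+v+2$. There are linear functionals $\lambda_{k,i}$, for $0\le k\le n$ and $1\le i\le L$, with $|\lambda_{k,i}|\le1$ on $P_k$ and the following property. For all $k\ge1$ and $1\le j\le L$, the point $p^+=g_k(p,u)$ is determined by $u$ and*

$$C_{k,j}(p,u)=\bigl(\lambda_{k,1}(p^+),\dots,\lambda_{k,j-1}(p^+),\ \lambda_{k-1,j+1}(p),\dots,\lambda_{k-1,L}(p)\bigr).$$

*Proof.* Let $E$ be the vector space of all choices of the functionals, and fix $k$ and $j$. The triples $(p,p',u)$ with $g_k(p,u)\ne g_k(p',u)$ form a semialgebraic set of dimension at most $2d+v$.

Every such triple also has $p\ne p'$. So the equation $C_{k,j}(p,u)=C_{k,j}(p',u)$ imposes a nontrivial linear condition on each of $L-1$ different functionals. Its solutions have codimension $2d+v+1$ in $E$.

The union of these solution spaces over all triples is therefore a semialgebraic set of dimension at most $\dim E-1$. Choose the functionals outside the finitely many sets obtained in this way, and rescale them. ∎

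*Proof of Theorem A.3.*

**That $w(F)\le2d(F)+2v+3$.** Assume that $d=d(F)$ is finite, and let $\varepsilon>0$. Each $X\in K$ is within $1/n$ of its linear interpolant on the grid. By uniform continuity, choose $n$ so that interpolation changes $F$ by at most $\varepsilon$. Apply Lemmas A.5 and A.6.

We build a program with $v$ input registers and $L$ code registers. Before round $k$, the input registers will be zero and the code registers will hold $(\lambda_{k-1,i}(p_{k-1}))_{i\le L}$.

In round $k<n$, overwrite the code registers in order, writing $\lambda_{k,j}(p_k)$ into register $j$. Just before this overwrite, the other registers hold $u_k$ and $C_{k,j}(p_{k-1},u_k)$. By Lemma A.6 they determine the value to be written.

This value is a continuous function of them, because $(p,u)\mapsto(u,C_{k,j}(p,u))$ has compact domain and so is a quotient map onto its image. Tietze's theorem extends the function to a valid overwrite. End the round by overwriting the input registers with zero.

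In round $n$, write a fixed small multiple of $\beta_n(p_n)$ into the first code register, in the same way. The linear output undoes the scaling.

The program has $2d+2v+2$ registers and error at most $4\varepsilon$. Lemma A.4 gives the bound.

**That $r(F)\le w(F)$.** Let $G(a)=(F_n(a,c_i))_{i\le r}$ have rank $r$ on an open set. By the inverse function theorem, $G$ is injective on some closed $r$-dimensional affine disc. Its values at antipodal points of the boundary then differ by at least some $\delta>0$.

Suppose that $w<r$. By the Borsuk–Ulam theorem, some two antipodal pasts give the same hidden state at time $k/n$. They give the same output after each future $c_i$, so the error is at least $\delta/2$.

The same disc embeds in $N_{n,k}$, so we also obtain $r(F)\le d(F)$.

**That $d(F)\le r(F)$ for regular $F$.** Let $r=r(F)<\infty$. Fix $n$, $k$ and futures $c_1,\dots,c_m$, and put $G=(F_n(\cdot,c_i))_{i\le m}$. We claim that $G(U^k)$ has covering dimension at most $r$.

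In case 1 of Definition A.2, $G$ agrees at each point with one of finitely many smooth maps $G_l$. Let $O_l$ be the interior of $\{G=G_l\}$. By Baire's theorem the closures $\overline{O_l}$ cover $U^k$. On $\overline{O_l}$ we have $G=G_l$ and $\operatorname{rank}\mathrm dG_l\le r$.

A $C^\infty$ map sends the points where it has rank at most $r$ to a set of Hausdorff dimension at most $r$ [23, 3.4.3]. Covering dimension is at most Hausdorff dimension [22, Chapter VII]. This proves the claim in case 1.

In case 2, take a $C^1$ cell decomposition for $G$. On each open cell $G$ has rank at most $r$, so the image of the cell has dimension at most $r$. By continuity, $G(U^k)$ is the union of the closures of these images. Taking closures preserves the dimension of a definable set. For compact definable sets this dimension is the covering dimension, by triangulation [24]. This proves the claim in case 2.

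Now let $\delta>0$. If the $c_i$ are sufficiently dense, then the evaluation map $N_{n,k}\to G(U^k)$ has fibres of diameter less than $\delta$. Pull back a sufficiently fine open cover of $G(U^k)$ with multiplicity at most $r+1$. This gives an open cover of $N_{n,k}$ with the same bound on multiplicity and mesh less than $\delta$. Hence $\dim N_{n,k}\le r$. ∎

The sharpness example adapts the classical fact that a product of $m$ tripods does not embed in $\mathbb R^{2m-1}$.

**Proposition A.7.** *For all $v\ge1$ and $r\ge2$ there is a regular $F$ with $r(F)\le r$ and $w(F)\ge2r-2$.*

*Proof.* For $p\in\mathbb R^2$ put $(s_1,s_2,s_3)=(p^1,p^2,0)$, and define

$$\mu_l(p)=\max\bigl(0,\ s_l-\max_{l'\ne l}s_{l'}\bigr),\qquad l=1,2,3.$$

At most one $\mu_l$ is nonzero, so $\mu=(\mu_1,\mu_2,\mu_3)$ has one-dimensional image.

If $\mu(p)=\mu(-p)$ then both vanish, because no $s_l$ is both a strict maximum and a strict minimum. The two largest $s_l$ then agree, as do the two smallest. So $p=0$.

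Put $m=r-1$ and divide $[0,1]$ into $2m+1$ equal blocks. Group the increments of $X^1$ over these blocks as $p_1,\dots,p_m\in\mathbb R^2$ and $\xi\in\mathbb R$. Choose hat functions $h_{i,l}$ of height one, with disjoint supports in the range of $\xi$, and set

$$F(X)=\sum_{i,l}h_{i,l}(\xi)\,\mu_l(p_i).$$

Each $F_n$ is semialgebraic.

Before the last block, the past enters only through at most $m-1$ values $\mu(p_i)$ and two increments. During the last block it enters through $m$ such values and one increment. So it always enters through a semialgebraic set of dimension at most $m+1$, and $r(F)\le r$.

Suppose that $w<2m$. Apply the Borsuk–Ulam theorem to a fixed small sphere of vectors $(p_1,\dots,p_m)$. Some antipodal pair gives the same hidden state at the start of the last block. By compactness, some $\mu_l(p_i)$ differs across this pair by at least a constant $\delta>0$ that does not depend on the model. Choosing $\xi$ at the peak of $h_{i,l}$ forces an error of at least $\delta/2$. ∎

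## B Comparison to recurrent networks

**Definition B.1.** A *recurrence with $q$ states* is a map $(x_1,\dots,x_n)\mapsto\ell(y_n)$ on $([-1,1]^v)^n$. Here $y_0\in\mathbb R^q$ is fixed, $y_k=g_k(y_{k-1},x_k)$ with each $g_k$ continuous, and $\ell$ is linear. It is *invertible* if every $g_k(\cdot,x)$ is injective.

A Neural CDE acts on such a series through the piecewise linear path with $X_0=0$ and $X_{k/n}=x_k$.

Let $I(q,v)$ be the least $w$ such that every recurrence with $q$ states, of any length $n$, is a uniform limit of invertible recurrences with $w$ states. Define $W(q,v)$ in the same way, using Neural CDEs of hidden size $w$.

**Theorem B.2.** *For all $q,v\ge1$ we have $I(q,v)\le2q$ and $W(q,v)\le2q+v+1$. Suppose further that one of the following holds:*

- *(a) $v\ge2q-1$ and $\kappa=q$;*
- *(b) $q\in\{2,4,8\}$ and $\kappa=q$;*
- *(c) $q>2^j\ge8$ and $\kappa=2^j-2$.*

*Then there is a recurrence with $q$ states, ReLU network cells and values in $[0,1]$ with the following property. Every invertible recurrence with fewer than $q+\kappa$ states, and every Neural CDE of hidden size less than $q+\kappa+v$, differs from it by at least $1/2$ on some input.*

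The last two rows of the table in Section 3.2 follow from (c), by taking the largest power $2^j<q$.

*Proof of the upper bounds.* For $\delta>0$ the update

$$(y,y')\mapsto\bigl(g_k(y,x)+\delta y',\ y\bigr)$$

is injective. Its first component converges uniformly to the original recurrence as $\delta\to0$. Hence $I(q,v)\le2q$.

For the CDE, divide the path by $2n$ so that it lies in $K$, and rescale the reachable states into $[-1,1]^q$. Use a program with $v$ input registers, which are never overwritten, and two blocks of $q$ registers. In each round, compute the new state from one block and write it into the other. Lemma A.4 gives hidden size $2q+v+1$. ∎

For the lower bounds, let $\Sigma$ be a compact metric space with a free involution, written $\sigma\mapsto-\sigma$. Let $D^p$ be the Euclidean unit ball. We identify the join $\Sigma*S^{p-1}$ with $\Sigma\times D^p$, in which $\Sigma\times\{\eta\}$ is collapsed to a point for each $\eta\in S^{p-1}$. Its involution is $-(\sigma,\eta)=(-\sigma,-\eta)$.

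**Definition B.3.** The space $\Sigma$ has *stable index at least $\kappa$* if, for every $p\ge1$, a continuous odd map $\Sigma*S^{p-1}\to\mathbb R^w\setminus\{0\}$ can exist only when $w\ge p+\kappa$.

By the Borsuk–Ulam theorem, $S^{q-1}$ has stable index at least $q$.

**Definition B.4.** A *$\Sigma$-fold in dimensions $(q,v)$* consists of continuous maps

$$G\colon\mathbb R^q\times\mathbb R^v\to\mathbb R^q,\qquad a\colon\Sigma\times D^q\to\mathbb R^q,\qquad c\colon\Sigma\times D^q\to\mathbb R^v,$$

such that $G(y,0)=y$ and, for every $\omega=(\sigma,\eta)$,

$$a(-\omega)\ne a(\omega),\qquad c(-\omega)=c(\omega),\qquad G(a(\omega),c(\omega))-G(a(-\omega),c(-\omega))=2\eta.$$

At $\eta=0$ the update $G$ merges a family of pairs of states, indexed by $\Sigma$. The parameter $\eta$ ensures that a small perturbation of $G$ cannot remove the merging.

**Proposition B.5.** *Suppose that $\Sigma$ has stable index at least $\kappa$, and that a $\Sigma$-fold exists in dimensions $(q,v)$. Then the lower bounds of Theorem B.2 hold for this $\kappa$.*

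*Proof.*

**A family of parameters.** Write $J=\Sigma*S^{q-1}$ as $J_1\cup J_2$. Here $J_1=\Sigma\times D^q$, and $J_2$ is the collar $\Sigma\times S^{q-1}\times[0,1]$. The collar is attached at $t=0$, and $\Sigma$ is collapsed at $t=1$.

We define a continuous map $p\colon J\to\mathbb R^q\times\mathbb R^v\times\mathbb R^q$. On $J_1$ put $p(\omega)=(a(\omega),c(\omega),0)$. At $(\sigma,\eta,t)\in J_2$, with $a=a(\sigma,\eta)$ and $c=c(\sigma,\eta)$, put

$$p=\Bigl((1-t)a,\ (1-t)c,\ (1-t)G(a,c)+t\eta-G\bigl((1-t)a,(1-t)c\bigr)\Bigr).$$

The two definitions agree at $t=0$. At $t=1$ we get $(0,0,\eta)$, which does not depend on $\sigma$.

For $p=(a,c,b)$ and $o\in\mathbb R^v$, let

$$Y(p,o)=G(a,c+o)+b+o^1(1,\dots,1).$$

On $J_1$ we have $Y((a(\omega),0,0),0)=a(\omega)$. On $J_2$ we have $Y(p(\omega),0)-Y(p(-\omega),0)=2\eta\ne0$.

Keep the map $p$ fixed, and replace $G$ by a ReLU network that is close to it on a large cube. By compactness there is $\delta\in(0,1)$ such that, whenever $|o|\le\delta$,

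$$\bigl|Y((a(\omega),0,0),o)-Y((a(-\omega),0,0),-o)\bigr|\ge\delta\qquad(\omega\in J_1),\tag{3}$$

$$\bigl|Y(p(\omega),o)-Y(p(-\omega),-o)\bigr|\ge\delta\qquad(\omega\in J_2).\tag{4}$$

From now on, $|o|\le\delta$ and $p$ ranges over a cube that is centred at zero and contains $p(J)$.

**The recurrence.** The pairs $(Y(p,o),o)$ form a compact set. Choose a finite $\delta/3$-net in it, indexed by $l=1,2,\dots$. Let $\phi_l$ be a piecewise linear function into $[0,1]$ that is one within distance $\delta/3$ of the $l$-th net point, and zero at distance $2\delta/3$ or more.

Let $e$ be the first basis vector of $\mathbb R^v$, and put

$$R(y,x)=\sum_l\phi_l(y,\,x-4le).$$

The summands have disjoint supports, so $R$ takes values in $[0,1]$.

The recurrence starts at $y=0$ and has $2q+4$ steps.

| Step | Update on observing $x$ |
|---|---|
| $i$, for $1\le i\le q$ | add $x^1$ to $y^i$ |
| $q+1$ | none |
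| $q+2$ | $y\leftarrow G(y,x)$ |
| $q+2+i$, for $1\le i\le q$ | add $x^1$ to $y^i$ |
| $2q+3$ | none |
| $2q+4$ | $y^1\leftarrow R(y,x)$, which is the output |

All of these cells are ReLU networks. We test the recurrence on the series

$$\bigl(a^1e,\dots,a^qe,\ \ o,\ \ c+o,\ \ b^1e+o,\dots,b^qe+o,\ \ o,\ \ 4le+o\bigr),\tag{5}$$

on which it outputs $\phi_l(Y(p,o),o)$. These series are bounded, so a fixed rescaling of the observations places them in $[-1,1]^v$.

**The states that a CDE must separate.** Suppose that a Neural CDE of hidden size $w$ has error less than $1/2$ on every series (5). Let $Z(p,o)\in\mathbb R^w$ be its state after step $2q+3$. This is continuous in $(p,o)$, and it has two further properties.

**(I)** If $|(Y(p,o),o)-(Y(p',o'),o')|\ge\delta$, then $Z(p,o)\ne Z(p',o')$.

Indeed, some $\phi_l$ is one at the first pair and zero at the second. The last increment is $4le$ in both series, so equal states would give equal outputs.

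**(II)** If $Z((a,c,b),o)=Z((a',c,b),o')$, then $Z((a,0,0),o)=Z((a',0,0),o')$.

Indeed, the increments of (5) between steps $q+1$ and $2q+3$ depend only on $c$ and $b$. By invertibility, the two states already agreed at step $q+1$. We may then continue both series with $c=b=0$.

**An odd map.** Regard $S^{v-1}$ as the boundary of $[-1,1]^v$. Write the points of $J*S^{v-1}$ as $(\omega,s,\theta)$, where $s\in[0,1]$. The coordinate $\theta$ is ignored at $s=0$, and $\omega$ is ignored at $s=1$. Define the continuous map

$$\zeta(\omega,s,\theta)=\begin{cases}Z\bigl(p(\omega),\,2s\delta\theta\bigr)&s\le1/2,\\ Z\bigl((2-2s)p(\omega),\,\delta\theta\bigr)&s\ge1/2.\end{cases}$$

We claim that $\zeta(\omega,s,\theta)\ne\zeta(-\omega,s,-\theta)$ everywhere.

- If $s\ge1/2$, then the two values of $o$ differ by $2\delta$, and (I) applies.
- If $s\le1/2$ and $\omega\in J_2$, then (I) applies by (4).
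- If $s\le1/2$ and $\omega\in J_1$, then the two parameters share $c$ and $b$. By (II), equality would contradict (3) and (I).

The difference $\zeta(\omega,s,\theta)-\zeta(-\omega,s,-\theta)$ is therefore a nowhere zero odd map on

$$J*S^{v-1}\cong\Sigma*S^{q+v-1}.$$

Hence $w\ge q+v+\kappa$.

For an invertible recurrence, (I) and (II) hold with $o=o'=0$, by the same arguments. Then $Z(p(\omega),0)-Z(p(-\omega),0)$ is a nowhere zero odd map on $J$, so $w\ge q+\kappa$. ∎

## C Construction of folds

### C.1 Many input channels

**Lemma C.1.** *If $v\ge2q-1$, then an $S^{q-1}$-fold exists in dimensions $(q,v)$.*

*Proof.* Index $2q-1$ of the coordinates of $c\in\mathbb R^v$ by $-(q-1),\dots,q-1$. Put $T(c)_{ij}=c_{i-j}$ and $G(y,c)=y+T(c)y$.

For $\sigma\ne0$, the linear map $c\mapsto T(c)\sigma$ is onto $\mathbb R^q$. To see this, suppose that $\lambda$ annihilates its image. Then

$$\Bigl(\sum_i\lambda_it^i\Bigr)\Bigl(\sum_j\sigma_jt^{-j}\Bigr)=0$$

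as a Laurent polynomial, so $\lambda=0$.

Put $a(\sigma,\eta)=\sigma$. Let $c(\sigma,\eta)$ be the solution of $T(c)\sigma=\eta-\sigma$ with least Euclidean norm, which is continuous by surjectivity. Negating $(\sigma,\eta)$ leaves this equation unchanged, so $c$ is even. Finally $G(a,c)=\eta$, which gives the required difference $2\eta$. ∎

### C.2 One input channel

With one channel, the whole family of mergings must be built into a single map of $\mathbb R^q$.

**Lemma C.2.** *Let $\Sigma\to M$ be a double cover of a closed stably parallelisable manifold of dimension $h<q$. Suppose that $\Sigma\times\mathbb R^{q-h}$ embeds topologically in $\mathbb R^q$. Then a $\Sigma$-fold exists in dimensions $(q,v)$ for every $v\ge1$.*

*Proof.* By Hirsch's theorem [25], $M$ immerses in $\mathbb R^{h+1}$. The normal bundle is trivial because $M$ is orientable. So there is a local diffeomorphism $M\times\mathbb R^{q-h}\to\mathbb R^q$. Compose it with the cover to obtain a local diffeomorphism

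$$\iota\colon\Sigma\times\mathbb R^{q-h}\to\mathbb R^q,\qquad\iota(-\sigma,x)=\iota(\sigma,x).$$

For small $\rho>0$, the local inverses of $\iota$ give a continuous map $s\colon\Sigma\times D^q\to\Sigma\times[-1,1]^{q-h}$ with

$$s(\sigma,0)=(\sigma,0),\qquad\iota(s(\sigma,\eta))=\iota(\sigma,0)+\rho\eta.$$

By compactness, $s(\omega)\ne s(-\omega)$ for all $\omega$ if $\rho$ is small enough.

Let $\chi$ be the given embedding, and put $a=\chi\circ s$. By Tietze's theorem, extend $\rho^{-1}\iota\circ\chi^{-1}$ from the compact set $\chi(\Sigma\times[-1,1]^{q-h})$ to a continuous map $g\colon\mathbb R^q\to\mathbb R^q$. Then

$$g(a(\omega))-g(a(-\omega))=2\eta.$$

Take $G(y,c)=(1-c^1)y+c^1g(y)$, and let $c(\omega)$ be the first basis vector of $\mathbb R^v$. ∎

We now need such a cover with stable index close to its dimension. Write $\Omega_h^{\rm fr}(B)$ for the bordism group of closed stably framed $h$-manifolds with a map to $B$. The Pontryagin–Thom theorem identifies it with the stable homotopy group $\pi_h^s(B_+)$.

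**Lemma C.3.** *Let $M$ be a closed stably framed $h$-manifold, with a double cover $\Sigma$ classified by $M\to\mathbb{RP}^\infty$. Let $k\ge1$. If the class of $M$ in $\Omega_h^{\rm fr}(\mathbb{RP}^\infty)$ does not come from $\Omega_h^{\rm fr}(\mathbb{RP}^{k-1})$, then $\Sigma$ has stable index at least $k+1$.*

*Proof.* Suppose not. After appending zero coordinates, we obtain for some $p\ge1$ an odd map

$$\Psi=(\Psi_1,\Psi_2)\colon\Sigma\times D^p\to(\mathbb R^p\times\mathbb R^k)\setminus\{0\}$$

whose boundary values depend only on $\eta$.

The target is $(p-1)$-connected, and $S^{p-1}$ is a free $\mathbb Z/2$-complex of dimension $p-1$. So the boundary map is homotopic through odd maps to $\eta\mapsto(\eta,0)$. Insert this homotopy in a collar, and smooth. We may then assume that $\Psi$ is smooth and equals $(\eta,0)$ near the boundary.

Let $\mathcal L$ be the line bundle of the cover. The quotient $E=(\Sigma\times D^p)/\pm$ is the disc bundle of $\mathcal L^{\oplus p}$ over $M$. The maps $\Psi_1$ and $\Psi_2$ are sections over $E$ of the pullbacks of $\mathcal L^{\oplus p}$ and $\mathcal L^{\oplus k}$. They have no common zero.

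Perturb $\Psi_1$ slightly in the interior to make it transverse to zero, and let $N$ be its zero set. Then $\Psi_2$ is nowhere zero on $N$. So $\mathcal L|_N$ is classified by a map to $\mathbb{RP}^{k-1}$.

The tautological section $\eta$ has zero set $M$. Join it to $\Psi_1$ by a homotopy that is transverse to zero and fixed near $\partial E$. The zero set of this homotopy is a bordism $V\subset E\times[0,1]$ from $M$ to $N$, with normal bundle $\mathcal L^{\oplus p}$. Suppressing pullbacks,

$$TV\oplus\mathcal L^{\oplus p}\cong TM\oplus\mathbb R\oplus\mathcal L^{\oplus p}.$$

Adding a complement of $\mathcal L^{\oplus p}$ gives a stable framing of $V$ that extends the framing of $M$. The bundle $\mathcal L$ is defined over all of $V$. Thus $M$ and $N$ represent the same class in $\Omega_h^{\rm fr}(\mathbb{RP}^\infty)$, which is a contradiction. ∎

We use three published facts, all localised at the prime two. Let $\iota_k$ be the identity of $S^k$, and let $\nu_k\in\pi_{k+3}(S^k)$ be the suspended Hopf map.

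**(T1)** For $k=2^j-3$ with $j\ge3$, the Whitehead product $[\iota_k,\nu_k]$ vanishes. This is a consequence of Mahowald's construction of the $\eta_j$ family [26]. The orders of these products are recorded in [27].

**(T2)** The EHP sequence

$$\pi_{2k+4}(S^{k+1})\xrightarrow{H}\pi_{2k+4}(S^{2k+1})\xrightarrow{P}\pi_{2k+2}(S^k)$$

is exact, and $P(\nu_{2k+1})=\pm[\iota_k,\nu_k]$ for $k\ge5$. See [29, §1.5].

**(T3)** There is a James–Hopf homomorphism $\pi_{i+k+1}(S^{k+1})\to\pi_i^s(\mathbb{RP}^k)$. Its composite with the collapse $\mathbb{RP}^k\to S^k$ is the stabilisation of $H$. See [28] and [29, §1.5].

**Lemma C.4.** *Let $h=2^j$ with $j\ge3$, and let $k=h-3$. Some class in $\Omega_h^{\rm fr}(\mathbb{RP}^\infty)$ does not come from $\Omega_h^{\rm fr}(\mathbb{RP}^{k-1})$.*

*Proof.* By (T1) and (T2), some element of $\pi_{2k+4}(S^{k+1})$ has Hopf invariant $\nu$. Apply (T3) and clear odd denominators. We obtain $\beta\in\pi_h^s(\mathbb{RP}^k)$ whose image in $\pi_h^s(S^k)$ is an odd multiple $\nu'$ of $\nu$.

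Classes from $\mathbb{RP}^{k-1}$ vanish in $\pi_h^s(\mathbb{RP}^\infty/\mathbb{RP}^{k-1})$. So it suffices to show that $\beta$ does not vanish there. Its image is $\nu'$ on the bottom cell $S^k$. If this were zero, then the inclusion of the bottom cell would extend to a stable map

$$C=S^k\cup_{\nu'}e^{k+4}\longrightarrow\mathbb{RP}^\infty/\mathbb{RP}^{k-1}.$$

Let $x$ generate $H^1(\mathbb{RP}^\infty;\mathbb Z/2)$. Since $k\equiv5\pmod8$, both $\binom k4$ and $\binom{k+2}2$ are odd. Therefore

$$\mathrm{Sq}^4x^k=x^{k+4}=\mathrm{Sq}^2x^{k+2}.$$

Pull this identity back to $C$. The left side is nonzero, because $\mathrm{Sq}^4$ detects $\nu'$. The right side is zero, because $H^{k+2}(C;\mathbb Z/2)=0$. This is a contradiction. ∎

It remains to fit the double cover into $\mathbb R^{h+1}$. A topological embedding is enough, since folds need only be continuous.

**Lemma C.5.** *Let $h\ge8$ be divisible by four. Every class in $\Omega_h^{\rm fr}(\mathbb{RP}^\infty)$ has a representative whose double cover $\Sigma$ admits a topological embedding $\Sigma\times\mathbb R\to\mathbb R^{h+1}$.*

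*Proof.* Write $h=2l$. By framed surgery below the middle dimension [30, §3], we may choose a representative for which $M\to\mathbb{RP}^\infty$ is $l$-connected. Then $\Sigma$ is the universal cover of $M$. It is closed, $(l-1)$-connected and stably parallelisable.

Its Pontryagin classes and Wu classes vanish in positive degrees. So its intersection form is even and has signature zero. Being unimodular, the form is a sum of hyperbolic planes.

Represent a hyperbolic basis by embedded $l$-spheres. Their normal bundles are stably trivial and have Euler number zero. As $l$ is even, these bundles are trivial.

Wall's classification [31] determines an $(l-1)$-connected closed $2l$-manifold, for $l\ge3$, from its intersection form and these normal bundles, up to connected sum with a homotopy sphere. Hence $\Sigma$ is homeomorphic to $S^h$ or to a connected sum of copies of $S^l\times S^l$. Each of these is a two-sided smooth hypersurface in $\mathbb R^{h+1}$. A tubular neighbourhood gives the embedding. ∎

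*Proof of the lower bounds in Theorem B.2.* By Proposition B.5, it suffices in each case to give a $\Sigma$-fold for which $\Sigma$ has stable index at least $\kappa$.

**Case (a).** Take $\Sigma=S^{q-1}$ and apply Lemma C.1.

**Case (b).** The manifolds $\mathbb{RP}^1$, $\mathbb{RP}^3$ and $\mathbb{RP}^7$ are parallelisable, and $S^{q-1}\times\mathbb R$ embeds in $\mathbb R^q$. Apply Lemma C.2 to the cover $S^{q-1}\to\mathbb{RP}^{q-1}$.

**Case (c).** Put $h=2^j$. Represent the class of Lemma C.4 as in Lemma C.5. By Lemma C.3 with $k=h-3$, its double cover $\Sigma$ has stable index at least $h-2$. Since $q>h$, the product $\Sigma\times\mathbb R^{q-h}$ embeds in $\mathbb R^q$. Lemma C.2 supplies the fold. ∎
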